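# Testing mutual independence in high dimension against dependence of every order: the exact minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing the mutual independence of $p$ random variables from $n$ observations when $p$ is much larger than $n$. Yao, Zhang and Shao (2018) asked whether a test in this setting can have power against joint as well as pairwise dependence. We measure dependence of order $k$ by a rank version of distance multivariance, averaged over all subsets of size $k$, and assume only that the marginal distributions are continuous. Suppose the average is at least $t^2/n^2$ for some unknown order $2\le k\le p$. We show that the smallest possible sum of the two error probabilities converges to $(1+t)e^{-t}$ whenever $p/n\to\infty$. One rank test, computable in $O(n^2p)$ operations, attains this limit for all $t$. The limit is the same when the order is fixed and known, so guarding against all orders is asymptotically free. We also prove that a test of pairwise independence can attain the same risk if and only if $p/n^2\to\infty$.

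## 1 Introduction

Many multivariate procedures are justified by assuming that the variables are mutually independent. The assumption can fail through a pair of variables, or through a larger group in which every pair is independent. With $p$ variables there are $2^p-p-1$ groups to examine. This paper studies how well all of them can be examined at once when the dimension exceeds the sample size.

Let $W_1,\dots,W_n$ be independent copies of $W=(W^{(1)},\dots,W^{(p)})$, whose marginal distributions are continuous and unknown. We wish to test
$$H_0:\ W^{(1)},\dots,W^{(p)}\text{ are mutually independent.}$$

Most high dimensional tests aggregate a bivariate coefficient. Sum type tests include those of Schott (2005) and Leung and Drton (2018), and that of Yao, Zhang and Shao (2018), which uses the distance covariance of Székely, Rizzo and Bakirov (2007). Maximum type tests were developed by Han, Chen and Liu (2017) and Drton, Han and Shi (2020), and intermediate norms by Zhao, Wang and Feng (2026). The available optimality results mainly give rates against Gaussian or sparse pairwise alternatives; see also Cai and Ma (2013) and Leung and Shao (2019). All these tests target violations of
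$$H_0':\ W^{(1)},\dots,W^{(p)}\text{ are pairwise independent.}$$
Yao, Zhang and Shao (2018) left open whether a high dimensional test can have power against all kinds of dependence. Their simulations suggested that the joint test of Pfister et al. (2018) deteriorates as $p$ grows, and that the pairwise approach loses little.

Dependence of a given order can be measured by distance multivariance [Böttcher, Keller-Ressel and Schilling (2019), Chakraborty and Zhang (2019), Böttcher (2020)]. Bücher and Pakzad (2024) summed a related copula statistic over all subsets of a fixed size and derived its null limit in growing dimension. For binary data and a uniform null distribution, Alon et al. (2007) and O'Donnell and Zhao (2018) bounded the sample size needed to detect dependence up to a given order. The former used a birthday argument for a lower bound, and the latter screened the sample for unusually close observations. Both ideas appear below. We know of no earlier result that gives an exact minimax risk for testing $H_0$ without a model, even for dependence of order two.

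Let $M_k$ be the average dependence of order $k$ defined in Section 2, and put $M_*=\max_{2\le k\le p}M_k$. Then $M_*=0$ if and only if $H_0$ holds. Our main result is that, for every $t>0$ and $p/n\to\infty$,
$$\inf_{\phi}\Big\{\sup_{P\in H_0}\mathbb E_P\phi+\sup_{P:\,M_*\ge t^2/n^2}\mathbb E_P(1-\phi)\Big\}\longrightarrow(1+t)e^{-t},\tag{1}$$
where the infimum is over all tests.

Our contributions are the following. (1) We determine the exact risk over a class that contains dependence of all orders. No moment, density or structural condition is imposed, and $p$ may grow arbitrarily fast. (2) We construct a distribution free test that attains it. The test uses one $n\times n$ matrix and never enumerates subsets of variables. (3) Knowing the order $k$ does not reduce the limiting risk, as long as $k=o(n)$. (4) We locate the dimension beyond which pairs suffice: a test valid under $H_0'$ can attain (1) exactly when $p/n^2\to\infty$. (5) For bounded data and $p\ge n^2$, the original test of Yao, Zhang and Shao is rate optimal against every fixed order.

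The quantity $M_k$ is an average. Like other sum type theories, ours therefore concerns dense dependence, and it makes no claim about dependence confined to so few subsets that $n^2M_*\to0$.

Section 2 introduces the dependence measure. Section 3 presents the test and its optimality. Section 4 compares pairwise and joint testing, and Section 5 concludes. Proofs are in the supplementary material that follows. Limits are taken as $n\to\infty$ with $p=p_n$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Preliminary: Circular Distance Multivariance

Let $F_l$ be the distribution function of $W^{(l)}$, and let $U^{(l)}=F_l(W^{(l)})$. For $u,u'\in[0,1]$ define
$$K(u,u')=1-6|u-u'|(1-|u-u'|)=\sum_{j\ne0}\frac{3}{\pi^2j^2}e^{2\pi ij(u-u')}.\tag{2}$$
This is the kernel of Watson (1961), used for bivariate independence by Rothman (1971). It satisfies
$$-\tfrac12\le K\le1,\qquad K(u,u)=1,\qquad\int_0^1K(u,u')\,du'=0,\qquad\int_0^1K(u,u')^2du'=\tfrac15 .$$
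Let $W'$ be an independent copy of $W$ and write $K_l=K(U^{(l)},U'^{(l)})$. For $S\subset\{1,\dots,p\}$ and $2\le k\le p$, set
$$\mathcal V^2(S)=\mathbb E\prod_{l\in S}K_l,\qquad M_k=\binom pk^{-1}\sum_{|S|=k}\mathcal V^2(S).$$
By (2), $\mathcal V^2(S)$ is a positively weighted sum of the squared moduli of those Fourier coefficients of $U$ whose frequency has support $S$. Hence $M_k\ge0$, and $M_*=0$ characterizes $H_0$.

For $|S|=2$, $\mathcal V^2(S)$ is a multiple of the squared distance covariance, in the sense of Lyons (2013), for the distance $|u-u'|(1-|u-u'|)$ on the circle. In general, $3^{-|S|}\mathcal V^2(S)$ is the ordinary squared distance multivariance of $(U^{(l)}-s_l\bmod1)_{l\in S}$, averaged over independent uniform shifts $s_l$. The averaging makes $K(u,u)$ constant, which puts all orders on one scale.

Define the similarity of two observations by
$$R=R(W,W')=\frac1p\sum_{l=1}^pK_l,\qquad\text{so that}\qquad\rho:=\mathbb ER^2=\frac1{5p}+\Big(1-\frac1p\Big)M_2 .$$
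The following proposition shows that two further moments of $R$ control all the remaining orders.

**Proposition 2.1.** *There is an absolute constant $C$ such that, for every distribution with continuous marginals,*
$$M_3\le\mathbb ER^3+C\Big(\frac\rho p+\frac1{p^2}\Big),\qquad M_k\le\mathbb ER^4+C\Big(\frac\rho p+\frac1{p^2}\Big)\quad(4\le k\le p).$$
*In particular $M_*\le M_2+C/p$. For every $p\ge3$ there is a pairwise independent distribution with $M_3\ge c/p$, where $c>0$ is absolute.*

The bound $M_*\le M_2+C/p$ is a quantitative form of the almost equivalence of pairwise and mutual independence found by Sun (1998). Arnese and Lacker (2026) give related bounds in the bounded Lipschitz metric for $k$ up to about $2\log p/\log\log p$. We will need both the uniformity in $k$ and the leading coefficient one.

## 3 The Test

Let $n\ge4$. For $i\ne j$, let $N_{ij}^{(l)}$ be the number of observations whose $l$th component lies strictly between $W_i^{(l)}$ and $W_j^{(l)}$. Define
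$$\hat K^{(l)}_{ij}=1-\frac{6N^{(l)}_{ij}\,(n-2-N^{(l)}_{ij})}{(n-2)(n-3)},\qquad\hat A_{ij}=\frac1p\sum_{l=1}^p\hat K_{ij}^{(l)},\qquad\hat A_{ii}=0 .$$
Given $W_i$ and $W_j$, the entry $\hat A_{ij}$ is unbiased for $R(W_i,W_j)$. For a symmetric $n\times n$ matrix $B$ with zero diagonal, put
$$T_1(B)=\lambda_{\max}(B),\quad T_2(B)=\sum_{i\ne j}B_{ij}^2-\frac{n(n-1)}{5p},\quad T_3(B)=\sum_{i\ne j}B_{ij}^3,\quad T_4(B)=\sum_{i\ne j}B_{ij}^4,$$
and $T(B)=\max_{1\le k\le4}T_k(B)$. Our statistic and decision rule are
$$T_n=T(\hat A),\qquad\phi_n=\mathbf 1\{T_n>(n/p)^{1/4}\}.$$
When $p\ge n$, computing $T_n$ takes $O(n^2p)$ operations.

### 3.1 Behavior under the null

The statistic depends only on the ranks, so its null distribution depends only on $n$ and $p$.

**Theorem 3.1.** *If $\liminf p/n>0$, then $T_n=O_p(\sqrt{n/p})$ under $H_0$.*

The size of $\phi_n$ thus tends to zero when $p/n\to\infty$. Exact critical values can instead be simulated from independent random permutations.

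### 3.2 Behavior under the alternatives

Consider the following classes of distributions with continuous marginals:
$$\mathcal A_k(t)=\{P:M_k\ge t^2/n^2\},\qquad\mathcal A(t)=\bigcup_{k=2}^p\mathcal A_k(t).$$

**Theorem 3.2.** *(i) Let $p/n\to\infty$. For every sequence $\delta_n\to0$ and every $t>0$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal A(t)}P(T_n\le\delta_n)\le(1+t)e^{-t}.$$
*(ii) Let $\liminf p/n>0$. Under any sequence of distributions with $n^2M_*\to\infty$, we have $T_n\to\infty$ in probability.*

The proof represents the observations as unit vectors with inner products $R(W_i,W_j)$. The test accepts only if these vectors are nearly orthonormal. The expected determinant of a Gram matrix equals the probability of no coincidence in a birthday problem, whose cell probabilities are the eigenvalues of the second moment operator. This leads to a bound of the form
$$e^{-s/2}\prod_j(1+a_j)e^{-a_j},\qquad s+\sum_ja_j^2\ge t^2 .$$
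The same expression is the limit law of Camarri and Pitman (2000) for birthdays with unequal probabilities. It is largest for a single cell with $a_1=t$.

### 3.3 Exact minimax optimality

For a class $\mathcal A$ of alternatives, let
$$\mathcal R_n(\mathcal A)=\inf_\phi\Big\{\sup_{P\in H_0}\mathbb E_P\phi+\sup_{P\in\mathcal A}\mathbb E_P(1-\phi)\Big\}.$$
The infimum includes randomized tests and tests that are not based on ranks.

**Theorem 3.3.** *Let $t>0$ and $2\le k_n=o(n)$. If $p/n\to\infty$, then*
$$\lim_{n\to\infty}\mathcal R_n(\mathcal A(t))=\lim_{n\to\infty}\mathcal R_n(\mathcal A_{k_n}(t))=(1+t)e^{-t},$$
*and $\phi_n$ attains both limits. The lower bound $\liminf\mathcal R_n(\mathcal A_{k_n}(t))\ge(1+t)e^{-t}$ holds for any $p\ge k_n$. If $p/n\to0$, then $\mathcal R_n(\mathcal A(t))\to1$.*

In high dimension, about $4.74/\sqrt{M_*}$ observations are therefore necessary and sufficient for a worst case risk of five percent. When $p$ is proportional to $n$, Theorems 3.1 and 3.2(ii) show that $T_n$ still attains the optimal rate $M_*\asymp n^{-2}$. When $p=o(n)$, no test attains that rate.

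**Remark 3.1.** Let $p/n\to\infty$ and fix a level $\alpha\in(0,1)$. The same proof shows that the minimax type II error tends to $(1-\alpha)(1+t)e^{-t}$. It is attained by randomizing $\phi_n$ up to size $\alpha$. The nonrandomized test that uses the exact null quantile of $T_n$ has limiting type II error at most $(1+t)e^{-t}$.

## 4 Pairwise Tests against Joint Dependence

Consider the statistic
$$\|\hat A\|_F^2=\frac1{p^2}\sum_{l,m}\sum_{i\ne j}\hat K_{ij}^{(l)}\hat K^{(m)}_{ij}.$$
The terms with $l=m$ are not random. Up to an affine transformation, this is the sum of pairwise squared sample distance covariances used by Yao, Zhang and Shao, computed from ranks with the circular distance. Let $\mathcal R_n'$ denote the minimax risk when $H_0$ is replaced by $H_0'$.

**Theorem 4.1.** *Let $p\ge3$. Then $\mathcal R_n'(\mathcal A(t))\to(1+t)e^{-t}$ for every $t>0$ if and only if $p/n^2\to\infty$. In that case the pairwise test $\mathbf 1\{\|\hat A\|_F^2>n/\sqrt p\}$ attains the limit. If $p\le cn^2/t^2$, with $c$ as in Proposition 2.1, then $\mathcal R_n'(\mathcal A_3(t))=1$.*

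At the level of rates, the sufficiency of pairs needs neither ranks nor the circular distance. Let $dCov_n^2$ be the unbiased sample distance covariance. The original test of Yao, Zhang and Shao rejects when
$$\sqrt{\tbinom n2}\sum_{l<m}dCov_n^2(W^{(l)},W^{(m)})>z_\alpha\hat S,\qquad\hat S^2=\sum_{l<m}dCov_n^2(W^{(l)})\,dCov_n^2(W^{(m)}),\tag{3}$$
where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. Let $D_l$ be the double centered version of $|W^{(l)}-W'^{(l)}|$. Let $\widetilde M_k$ be the average over $|S|=k$ of the ordinary squared distance multivariance $\mathbb E\prod_{l\in S}(-D_l)$.

**Theorem 4.2.** *For $k\ge2$ and $\alpha,\beta\in(0,1)$ there is $C=C(k,\alpha,\beta)$ with the following property. For all $n\ge4$ and $p\ge k$, the test (3) has power at least $\beta$ against every distribution on $[0,1]^p$ with $\widetilde M_k\ge C(n^{-2}+p^{-1})$. Conversely, if $r_n=o(n^{-2})$, the minimax risk against $\{\widetilde M_k\ge r_n\}$ tends to one.*

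For $p\ge n^2$ the test (3) is thus rate optimal against every fixed order, although it examines only pairs.

## 5 Conclusion

When $p/n\to\infty$, one rank test is asymptotically minimax against dense dependence of all orders, and its risk equals that of the best test for any single fixed order. Pairs alone suffice exactly when $p/n^2\to\infty$. We have not determined the exact risk when $p/n$ has a finite positive limit, nor the constant for kernels whose diagonal is not constant. Sparse higher order dependence and the finite sample performance of $T_n$ also remain to be studied.

## Supplementary Material

### A.1 Notation and basic bounds

Let $b(u)=\frac12-(u-\lfloor u\rfloor)$ and $\varphi(u)=\sqrt{12}\,b(u-\cdot)\in L^2[0,1]$. Then $\langle\varphi(u),\varphi(u')\rangle=K(u,u')$ and $\int_0^1\varphi(u)\,du=0$. Hence
$$v(W)=p^{-1/2}\big(\varphi(U^{(1)}),\dots,\varphi(U^{(p)})\big)$$
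is a unit vector, and $R(x,x')=\langle v(x),v(x')\rangle$.

Write $\Sigma=\mathbb E\,v\otimes v=\Sigma_0+\Delta$, where $\Sigma_0$ consists of the $p$ diagonal blocks. The properties of $K$ give
$$\|\Sigma_0\|_{op}\le1/p,\qquad\langle\Sigma_0v(x),v(x)\rangle=1/(5p),\qquad\|\Delta\|_{HS}^2=(1-1/p)M_2 .$$
For a set $\mathcal B$, let $\Sigma_{\mathcal B}=\mathbb E[\mathbf 1_{\mathcal B}\,v\otimes v]$. Define
$$d(x)=\mathbb ER(x,W)^2=\langle\Sigma v(x),v(x)\rangle,\qquad g(x)=d(x)-\frac1{5p}=\langle\Delta v(x),v(x)\rangle .$$
Then
$$\sup d\le\|\Sigma\|_{op}\le\lambda:=1/p+\sqrt{M_2},\qquad\mathbb E[g^2\mathbf 1_{\mathcal B}]\le M_2\sup_{\mathcal B}d .\tag{A1}$$
For the second inequality, put $f=g\mathbf 1_{\mathcal B}$. By Cauchy–Schwarz and $2f(W)f(W')\le f(W)^2+f(W')^2$,
$$\mathbb Ef^2=\langle\Delta,\mathbb E f\,v\otimes v\rangle\le\sqrt{M_2}\,\{\mathbb Ef(W)f(W')R^2\}^{1/2}\le\sqrt{M_2}\,\{\mathbb Ef^2d\}^{1/2}.$$

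We use two consequences of the Hoeffding decomposition. For a symmetric kernel $h$ of order two,
$$\operatorname{var}\sum_{i\ne j}h(W_i,W_j)\le2n^2\,\mathbb Eh^2+4n^3\operatorname{var}\mathbb E[h\mid W].\tag{A2}$$
If $V_n$ is the average of any kernel $h$ of order four over distinct ordered quadruples, then
$$\operatorname{var}V_n\le C\sum_{\emptyset\ne I\subset\{1,2,3,4\}}n^{-|I|}\operatorname{var}\mathbb E[h\mid W_I].\tag{A3}$$
Also, by Cauchy–Schwarz,
$$|h|\le|R|^3\quad\Longrightarrow\quad(\mathbb E[h\mid W])^2\le d(W)\,\mathbb E[R^4\mid W].\tag{A4}$$

Let $A_{ij}=R(W_i,W_j)\mathbf 1\{i\ne j\}$ and $Q=n^2\mathbb ER^4$. From (A1), (A2) and (A4),
$$\operatorname{var}T_2(A)\le2Q+4n^3M_2\lambda,\qquad\operatorname{var}T_k(A)\le(2+4n\lambda)Q\quad(k=3,4).\tag{A5}$$

### A.2 Proof of Proposition 2.1

For $x\in[-1,1]^p$ with mean $\bar x$, let $s_k(x)=\binom pk^{-1}\sum_{|S|=k}\prod_{l\in S}x_l$. Then $M_k=\mathbb Es_k(K_1,\dots,K_p)$. Newton's identities give
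$$\frac{p!}{(p-k)!}\,s_k(x)=\sum_{\pi}\operatorname{sgn}(\pi)\prod_{\text{cycles }\omega\text{ of }\pi}\ \sum_lx_l^{|\omega|},\tag{A6}$$
where $\pi$ ranges over the permutations of $k$ symbols.

For $k=3$ and $x_l=K_l$, the right side is $p^3R^3-3\sum_{l,m}K_l^2K_m+2\sum_lK_l^3$. We have
$$\mathbb EK_l^2K_m=\|\mathbb E\,\varphi(U^{(l)})^{\otimes2}\otimes\varphi(U^{(m)})\|^2\ge0,$$
and the bound on $M_3$ follows.

For $k\ge4$ it suffices to prove
$$s_k(x)\le\bar x^4+C(\bar x^2/p+p^{-2})\qquad\text{for }x\in[-\tfrac12,1]^p.\tag{A7}$$
In (A6) the identity contributes $p^k\bar x^k$. A transposition contributes at most $p^{k-1}\bar x^2$ in absolute value, and any other permutation at most $p^{k-2}$. This proves (A7) for $4\le k<144$.

Let $k\ge144$ and $y=\max(|\bar x|,\sqrt{k/p})$. Maclaurin's inequality and $|x_l|\le(2+x_l)/3$ give
$$|s_k(x)|\le\{(2+\bar x)/3\}^k\le e^{-k(1-|\bar x|)/3}.\tag{A8}$$
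Next, $|\prod_l(1+zx_l)|\le\exp(pr|\bar x|+pr^2/2)$ on the circle $|z|=r$. Cauchy's estimate with $r=k/(2py)$, together with $\binom pk\ge(p/k)^k$, yields
$$|s_k(x)|\le(2ey)^k.\tag{A9}$$
Bounds of this type are known; see Tao (2023) and the references there. There are three cases.

- If $y\le1/12$, then (A9) is at most $(2e)^4(e/6)^{k-4}(\bar x^4+k^2/p^2)\le\bar x^4+C/p^2$.
- If $|\bar x|>1/12$, then $\log|\bar x|\ge-12(1-|\bar x|)$, so (A8) is at most $\bar x^4$.
- Otherwise $|\bar x|\le1/12$ and $k>p/144$, so (A8) is at most $e^{-k/4}\le C/p^2$.

This proves (A7). The bound on $M_*$ follows from $|R|\le1$ and $\rho\le M_2+1/p$.

For the last assertion, take the largest $q=2^r-1\le p$, and index $q$ of the coordinates by the nonzero $a\in\mathbb F_2^r$. Let $\xi$ be uniform on $\mathbb F_2^r$. Put $W^{(a)}=(\langle a,\xi\rangle+V_a)/2$, where $\langle a,\xi\rangle\in\{0,1\}$. The $V_a$ and the remaining coordinates are independent and uniform on $[0,1]$.

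The components are uniform and pairwise independent. Moreover $\mathbb E[\varphi(W^{(a)})\mid\xi]=(-1)^{\langle a,\xi\rangle}\mu$, with $\|\mu\|^2=1-6(\frac16-\frac1{24})=\frac14$. Each of the $q(q-1)/6$ triples with zero sum therefore has $\mathcal V^2=1/64$. Since $q\ge p/2$, we get $M_3\ge c/p$. ∎

### A.3 The effect of ranking

Let $\Xi=\hat A-A$ and $\chi=1/p+M_2^{2/3}$.

**Lemma A.1.** *For every distribution with continuous marginals,*
$$\mathbb E\|\Xi\|_F^2\le Cn\chi,\qquad\mathbb E\langle A,\Xi\rangle^2\le C\big(n^3M_2^{5/3}+n^2\lambda\chi+n\rho\big).$$

*Proof.* For a coordinate $l$, write $b_{ij}=b(U_i^{(l)}-U_j^{(l)})$ and $K_{ij}=K_{ij}^{(l)}=K(U_i^{(l)},U_j^{(l)})$. Put
$$X_l=b_{13}-b_{14}-b_{23}+b_{24},\qquad\kappa_l=1-3X_l^2,\qquad\kappa=\frac1p\sum_l\kappa_l .$$
Since $b(u-s)=\frac12-(u-s)-\mathbf 1\{u<s\}$, the variable $X_l^2$ indicates that exactly one of $U_3^{(l)},U_4^{(l)}$ lies between $U_1^{(l)}$ and $U_2^{(l)}$. So $\hat A_{12}$ is the average of $\kappa(W_1,W_2,W_i,W_j)$ over distinct $i,j\ge3$. It follows that $\mathbb E[\kappa\mid W_1,W_2]=A_{12}$ and $|\Xi_{12}|\le3$.

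*Step 1: bivariate estimates.* For $l\ne m$ let
$$B(s,r)=\mathbb E\,b(U^{(l)}-s)\,b(U^{(m)}-r),\qquad q(r)=\int_0^1B(s,r)^2ds .$$
Then $\theta_{lm}:=\mathcal V^2(\{l,m\})=144\iint B^2$. We have $|B|\le1/12$. Also $B$ is 1-Lipschitz in each argument, because $\mathbb E|b(U^{(l)}-s)-b(U^{(l)}-s')|\le2|s-s'|$ and $|b|\le\frac12$.

A 1-Lipschitz function $f$ on $[0,1]$ with $\|f\|_\infty\le\frac12$ satisfies $\|f\|_\infty^3\le3\int f^2$. Apply this to $B(s,\cdot)$, and use the uniformity of $U^{(l)}$ and Jensen's inequality. We obtain
$$\mathbb EB(U^{(l)},U^{(m)})^2\le\int\sup_rB(s,r)^2\,ds\le C\theta_{lm}^{2/3}.\tag{A10}$$
Applying it to $\sqrt q$ gives $\sup q\le C\theta_{lm}^{2/3}$. Hence
$$\int q^2\le C\theta_{lm}^{5/3}.\tag{A11}$$

*Step 2: the Frobenius norm.* Almost surely $b_{ij}=-b_{ji}$, and $b_{ij}^2=\frac1{12}+\frac16K_{ij}$. On expanding $X_l^2$, the constant in $\kappa_l$ cancels. Up to relabeling the observations, $\kappa_l$ is then a fixed linear combination of terms of the three types $K_{12}$, $b_{21}b_{31}$ and $b_{21}b_{43}$.

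For $l\ne m$, the expected product of such a term at coordinate $l$ with the same term at coordinate $m$ is, respectively,
$$\theta_{lm},\qquad\mathbb EB(U^{(l)},U^{(m)})^2,\qquad\{\mathbb EB(U^{(l)},U^{(m)})\}^2 .$$
Each is at most $C\theta_{lm}^{2/3}$. By Jensen's inequality, the average of any one term over $l$ has second moment at most $C\chi$. Thus $\mathbb E\kappa^2\le C\chi$.

Given $(W_1,W_2)$, the entry $\hat A_{12}$ is a U-statistic with mean $A_{12}$. Hence $\mathbb E\Xi_{12}^2\le C\chi/n$, which is the first bound.

*Step 3: the inner product.* We have $\langle A,\Xi\rangle=n(n-1)V_n$, where $V_n$ is the U-statistic with kernel $h=A_{12}(\kappa-A_{12})$. Since $\mathbb E[h\mid W_1,W_2]=0$, it has mean zero, and the sets $I\subset\{1,2\}$ contribute nothing to (A3). For $|I|\ge3$ we use $\mathbb Eh^2\le9\rho$.

For the remaining sets of size two, $\mathbb E[A_{12}^2\mid W_I]\le\lambda$. Cauchy–Schwarz then gives $\mathbb E(\mathbb E[h\mid W_I])^2\le\lambda\,\mathbb E\kappa^2\le C\lambda\chi$.

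It remains to treat $I=\{3\}$, since $\{4\}$ is symmetric to it. Here
$$\mathbb E[h\mid W_3]=\frac1{p^2}\sum_{l,m}\big(\mathbb E[K_{12}^{(l)}\kappa_m\mid W_3]-\mathbb E[K_{12}^{(l)}\kappa_m]\big).$$
The terms with $l=m$ vanish, by invariance under rotation of the circle. For $l\ne m$, write $X_m=Z_1-Z_2$ with $Z_i=b(U_i^{(m)}-U_3^{(m)})-b(U_i^{(m)}-U_4^{(m)})$. Since $K$ is centered in each argument,
$$\mathbb E[K_{12}^{(l)}\kappa_m\mid W_3,W_4]=6\,\mathbb E[K_{12}^{(l)}Z_1Z_2\mid W_3,W_4]=72\int\{B(s,U_3^{(m)})-B(s,U_4^{(m)})\}^2ds .$$
As $\int B(s,r)\,dr=0$, the $(l,m)$ term equals $72\{q(U_3^{(m)})-\int q\}$. By (A11) and the inequalities of Minkowski and Jensen, $\operatorname{var}\mathbb E[h\mid W_3]\le CM_2^{5/3}$. The second bound now follows from (A3). ∎

Put $\tau=1+n\sqrt{M_2}$ and $\epsilon_n=n/p+n^{-1/3}$. When $n/p$ is bounded, (A1) and the lemma give
$$n\lambda\le C\tau,\qquad\mathbb E\|\Xi\|_F^2\le C\epsilon_n\tau^{4/3},\qquad\mathbb E\langle A,\Xi\rangle^2\le C\epsilon_n\tau^{10/3}.\tag{A12}$$
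We combine these with the deterministic relations
$$\begin{aligned}
|T_1(\hat A)-T_1(A)|&\le\|\Xi\|_F,\\
T_2(\hat A)-T_2(A)&=2\langle A,\Xi\rangle+\|\Xi\|_F^2,\\
|T_3(\hat A)-T_3(A)|&\le C\{\|\Xi\|_F\,T_4(A)^{1/2}+\|\Xi\|_F^3\},\\
|T_4(\hat A)^{1/4}-T_4(A)^{1/4}|&\le(9\|\Xi\|_F^2)^{1/4}.
\end{aligned}\tag{A13}$$

### A.4 Proof of Theorem 3.1

Under $H_0$ the $K_l$ are independent, bounded and centered. Thus $M_2=0$, and $\mathbb ER^3$ and $\mathbb ER^4$ are $O(p^{-2})$. By (A5), $T_k(A)=O_p(n/p)$ for $k=2,3,4$.

For a unit vector $a\in\mathbb R^n$,
$$a^\top Aa=\frac1p\sum_l(Y_l^2-1),\qquad Y_l=\Big\|\sum_ia_i\varphi(U_i^{(l)})\Big\| .$$
The $Y_l$ are independent with $\mathbb EY_l^2=1$. The bounded differences inequality gives $P(Y_l>1+z)\le e^{-z^2/2}$, so the $Y_l^2$ are uniformly subexponential. By Bernstein's inequality,
$$P(|a^\top Aa|>z)\le2e^{-cp\min(z^2,z)} .$$
The norm $\|A\|_{op}$ is at most twice the maximum of $|a^\top Aa|$ over a net of at most $9^n$ unit vectors [Vershynin (2018), Chapter 4]. Hence $T_1(A)=O_p(\sqrt{n/p})$.

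Lemma A.1 with $M_2=0$ shows that $\|\Xi\|_F$ and $\langle A,\Xi\rangle$ are $O_p(\sqrt{n/p})$. Now apply (A13). ∎

### A.5 A birthday inequality

Let $c_2=1/(5p)$ and $c_3=c_4=0$.

**Proposition A.1.** *Let $p/n\to\infty$ and $0\le\delta_n\to0$. Consider a sequence of distributions for which $\tau$ and $Q$ are bounded. If $\liminf n^2(\mathbb ER^k-c_k)\ge t^2$ for some $k\in\{2,3,4\}$, then*
$$\limsup_{n\to\infty}P\{T(A)\le\delta_n\}\le(1+t)e^{-t}.$$

*Proof.* Let $G=\{T(A)\le\delta_n\}$. We pass to subsequences freely. We may assume that $P(G)$ converges to the upper limit in question, and that this limit is positive.

*Step 1: heavy and light points.* Let $\mathcal H_\gamma=\{x:d(x)>\gamma/n\}$ and $J_n(\gamma)=n^2\mathbb E[d\,\mathbf 1_{\mathcal H_\gamma}]$. By (A1), $\mathbb Eg^2\le Cn^{-3}$. If $n/p\le\gamma$, then $g>\gamma/(2n)$ on $\mathcal H_\gamma$, so
$$nP(\mathcal H_\gamma)\le C\gamma^{-2}.\tag{A14}$$
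We also have $n^2\|\Sigma_{\mathcal H_\gamma}\|_{HS}^2\le J_n(\gamma)$. Therefore
$$J_n(\gamma)=\frac{n^2P(\mathcal H_\gamma)}{5p}+n^2\langle\Delta,\Sigma_{\mathcal H_\gamma}\rangle\le\frac{Cn}{p\gamma^2}+C\sqrt{J_n(\gamma)} .$$
So $\limsup_nJ_n(\gamma)$ is bounded uniformly in $\gamma>0$. Along a subsequence, $J_n(1/j)\to J^{(j)}$ for every integer $j\ge1$, and $J^{(j)}\uparrow J<\infty$. Choose $\gamma=\gamma_n\to0$ so slowly that
$$J_n(\gamma_n)\to J,\qquad\gamma_n^{-20}(\delta_n+n/p+1/n)\to0 .$$
Call $\mathcal H=\mathcal H_{\gamma_n}$ the heavy set and its complement $\mathcal L$ the light set. Put $\eta=\gamma^{1/4}$. On $G$ we have $\max|A_{ij}|\le\delta_n^{1/4}\le\eta$ for large $n$.

*Step 2: the two sets decouple.* We first show that $\sigma:=n\|\Sigma_{\mathcal L}\|_{op}\to0$. It is bounded by (A1). Suppose it stays away from zero along a subsequence. Let $\mathbf e$ be a leading unit eigenvector of $\Sigma_{\mathcal L}$, and put $w(x)=\langle\mathbf e,v(x)\rangle\mathbf 1_{\mathcal L}(x)$.

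Then $\mathbb Ew^2=\sigma/n$. On $\mathcal L$ we have $(\sigma/n)w^2\le d\le\gamma/n$, so $w^2\le\gamma/\sigma$. The kernel $h=w(W)w(W')R$ satisfies
$$\mathbb E[h\mid W]=\frac\sigma nw(W)^2,\qquad\mathbb Eh=\frac{\sigma^2}{n^2},\qquad\mathbb Eh^2\le\frac{\gamma^2}{n^2},\qquad\mathbb E(\mathbb E[h\mid W])^2\le\frac{\sigma^2\gamma}{n^3}.$$
By (A2), $\sum_{i\ne j}w(W_i)w(W_j)A_{ij}=\sigma^2+o_p(1)$. Also $\sum_iw(W_i)^2=\sigma+o_p(1)$, since its variance is at most $\gamma$. Hence $T_1(A)\ge\sigma+o_p(1)$ and $P(G)\to0$, a contradiction.

Now split $\mathcal H$ into $\mathcal H_{1/j}$ and the rest. By (A14), for each fixed $j$ and large $n$,
$$n^2\mathbb E[R^2\mathbf 1_{\mathcal H}(W)\mathbf 1_{\mathcal L}(W')]\le Cj^2\sigma+J_n(\gamma_n)-J_n(1/j).$$
Letting $n\to\infty$ and then $j\to\infty$ gives
$$n^2\mathbb E[R^2\mathbf 1_{\mathcal H}(W)\mathbf 1_{\mathcal L}(W')]\to0.\tag{A15}$$

*Step 3: coincidences among light points.* Say that $x$ and $x'$ *collide* if both are light and $|R(x,x')|>\eta$. Let $s=n^2P(W,W'\text{ collide})$. By Markov's inequality,
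$$\sup_xP(x,W'\text{ collide})\le\frac{\gamma}{n\eta^2}=\frac{\sqrt\gamma}n .\tag{A16}$$
The number of ordered colliding pairs in the sample has mean $(1-1/n)s$. By (A2), its variance is at most $Cs$. It is zero on $G$, so Chebyshev's inequality shows that $s$ is bounded.

*Step 4: the other light pairs carry no signal.* For $k=2,3,4$ let
$$h_k=R^k\,\mathbf 1\{|R|\le\eta\}\mathbf 1_{\mathcal L}(W)\mathbf 1_{\mathcal L}(W'),\qquad Z_k=\sum_{i\ne j}h_k(W_i,W_j).$$
We claim that
$$\limsup n^2(\mathbb Eh_k-c_k)\le0\qquad(k=2,3,4).\tag{A17}$$
Since $P(G)$ stays away from zero, it suffices to prove two facts: $Z_k\le n(n-1)c_k+o_p(1)$ on $G$, and $\operatorname{var}Z_k\to0$.

For even $k$, the first fact follows from $Z_k\le\sum_{i\ne j}A_{ij}^k$. For $k=3$, on $G$,
$$|T_3(A)-Z_3|\le2\eta\sum_{i:\,W_i\in\mathcal H}\ \sum_jA_{ij}^2,$$
and the right side has mean at most $2\eta J_n(\gamma_n)\to0$.

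For $k=3,4$, (A2) and (A4) give $\operatorname{var}Z_k\le(2\eta^2+4\gamma)Q\to0$. This proves (A17) for these $k$. In particular $n^2\mathbb Eh_2^2=n^2\mathbb Eh_4\to0$.

For $k=2$, write
$$\mathbb E[h_2\mid W=x]-\frac1{5p}=g(x)\mathbf 1_{\mathcal L}(x)-\frac{\mathbf 1_{\mathcal H}(x)}{5p}-r(x),$$
where
$$r(x)=\mathbf 1_{\mathcal L}(x)\,\mathbb E\big[R(x,W')^2\,\mathbf 1\{W'\text{ is heavy or collides with }x\}\big].$$
We have $0\le r\le\gamma/n$ and $\mathbb Er\le\{J_n(\gamma_n)+s\}/n^2$. By (A1) and (A14), the three terms on the right have second moments at most $C\gamma/n^3$, $C/(np^2\gamma^2)$ and $C\gamma/n^3$. All are $o(n^{-3})$. So $\operatorname{var}Z_2\to0$ by (A2), and (A17) is proved.

Let $a_1,a_2,\dots$ be the eigenvalues of $n\Sigma_{\mathcal H}$. Since $\|v\|=1$,
$$\sum_ja_j=nP(\mathcal H),\qquad\sum_ja_j^2=n^2\mathbb E[R^2\mathbf 1_{\mathcal H}(W)\mathbf 1_{\mathcal H}(W')].$$
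Split $\mathbb ER^k$ into pairs that are both heavy, mixed, colliding, or light and not colliding. The hypothesis, $|R|\le1$, (A15) and (A17) yield
$$\sum_ja_j^2+s\ge t^2-o(1).\tag{A18}$$

*Step 5: the determinant.* Let $N$ be the number of heavy observations. Let $D$ be the determinant of the Gram matrix of their vectors $v(W_i)$, with $D=1$ if $N=0$. Hadamard's inequality gives $0\le D\le1$. By (A14), $P(N>\gamma^{-3})\to0$.

On $G\cap\{N\le\gamma^{-3}\}$, the Gram matrix is the identity plus a matrix with trace zero and squared Frobenius norm at most $\gamma^{-6}\delta_n^{1/2}\to0$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we have $D\ge1-o(1)$ on that event. Therefore
$$P(G)\le\mathbb E\big[D\,\mathbf 1\{N\le\gamma^{-3}\}\,\mathbf 1\{\text{no collision}\}\big]+o(1).\tag{A19}$$

Condition on the indices and values of the heavy observations, with $N\le\gamma^{-3}$. The others are independent with law $P(\cdot\mid\mathcal L)$. Let $I_\omega$ indicate that the unordered pair $\omega$ of light observations collides. The sum of the $I_\omega$ has conditional mean $s/2+o(1)$. Each $I_\omega$ is independent of the family of indicators of pairs disjoint from $\omega$. In this situation Theorem 1 of Arratia, Goldstein and Gordon (1989) gives
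$$\Big|P\Big(\sum I_\omega=0\Big)-e^{-\sum\mathbb EI_\omega}\Big|\le\sum_{\omega\cap\omega'\ne\emptyset}\mathbb EI_\omega\,\mathbb EI_{\omega'}+\sum_{|\omega\cap\omega'|=1}\mathbb EI_\omega I_{\omega'} .$$
By (A16) the right side is at most $Cs\sqrt\gamma$. The conditional probability of no collision is thus $e^{-s/2}+o(1)$, uniformly for $N\le\gamma^{-3}$.

Next we use the classical formula for an expected Gram determinant:
$$\mathbb E\Big[\det\big(\langle v(W_i),v(W_{i'})\rangle\big)_{i,i'\le\nu}\prod_{i\le\nu}\mathbf 1_{\mathcal H}(W_i)\Big]=\frac{\nu!}{n^\nu}\,e_\nu(a),\qquad e_\nu(a)=\sum_{j_1<\dots<j_\nu}a_{j_1}\cdots a_{j_\nu}.$$
To verify it, expand $v\mathbf 1_{\mathcal H}$ in an eigenbasis of $\Sigma_{\mathcal H}$. Its coordinates are orthogonal in $L^2(P)$, with second moments $a_j/n$. The Cauchy–Binet formula writes the determinant as a sum of squared minors. The square of the minor indexed by $j_1,\dots,j_\nu$ has mean $\nu!\prod_i(a_{j_i}/n)$.

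Since $\gamma^{-3}P(\mathcal H)\to0$, it follows that
$$\mathbb E[D\,\mathbf 1\{N\le\gamma^{-3}\}]=\sum_{\nu\le\gamma^{-3}}\binom n\nu\{1-P(\mathcal H)\}^{n-\nu}\frac{\nu!}{n^\nu}e_\nu(a)\le\{1+o(1)\}\prod_j(1+a_j)e^{-a_j}.$$

Put $\psi(y)=\sqrt y-\log(1+\sqrt y)$. Then (A19) gives
$$P(G)\le\exp\Big\{-\frac s2-\sum_j\psi(a_j^2)\Big\}+o(1).$$
We have $\psi(0)=0$ and $\psi'(y)=1/\{2(1+\sqrt y)\}$. So $\psi$ is increasing, concave and hence subadditive, and $\psi(s)\le s/2$. By (A18),
$$\frac s2+\sum_j\psi(a_j^2)\ge\psi\Big(s+\sum_ja_j^2\Big)\ge\psi(t^2)-o(1).$$
Since $e^{-\psi(t^2)}=(1+t)e^{-t}$, the proof is complete. ∎

### A.6 Proof of Theorem 3.2

Assume that $n/p$ is bounded. We first show that
$$\tau+Q+n^2\mathbb ER^3\to\infty\quad\Longrightarrow\quad T_n\to\infty\text{ in probability}.\tag{A20}$$
By passing to subsequences, we need only consider three cases. Each uses (A5), (A12) and (A13).

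- *$Q\to\infty$ and $Q\ge\tau^2$.* Here $T_4(A)$ has mean $(1-1/n)Q$ and variance $O(\tau Q)=o(Q^2)$. Also $\|\Xi\|_F^2=O_p(\tau^{4/3})=o_p(Q)$. Hence $T_4(\hat A)/Q\to1$ in probability.
- *$\tau\to\infty$ and $Q\le\tau^2$.* Here $T_2(A)$ has mean $\{1+o(1)\}\tau^2$ and variance $O(\tau^3)$. Also $\langle A,\Xi\rangle=O_p(\tau^{5/3})$. Hence $T_2(\hat A)\ge\{1+o_p(1)\}\tau^2$.
- *$\tau$ and $Q$ are bounded.* Here the mean of $T_3(A)$ tends to infinity and its variance is bounded. Also $T_3(\hat A)-T_3(A)=O_p(1)$.

This proves (A20). Proposition 2.1 gives
$$n^2M_*\le\max_{k=2,3,4}n^2(\mathbb ER^k-c_k)+C(n^2/p^2+\tau^2/p).\tag{A21}$$
So $n^2M_*\to\infty$ implies the hypothesis of (A20), and (ii) follows.

For (i), take any sequence $P_n\in\mathcal A(t)$. Along a subsequence with $\tau+Q\to\infty$, we have $P_n(T_n\le\delta_n)\to0$ by (A20), because $\mathbb ER^3\ge0$.

Along a subsequence with $\tau+Q$ bounded, (A12) and (A13) give $T_n-T(A)\to0$ in probability. Hence
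$$P_n(T_n\le\delta_n)\le P_n\{T(A)\le\delta_n'\}+o(1)$$
for some $0\le\delta_n'\to0$. The remainder in (A21) tends to zero, so Proposition A.1 applies along a further subsequence. This proves (i). ∎

### A.7 Proof of Theorem 3.3

The upper bound follows from Theorems 3.1 and 3.2(i), since $\mathcal A_{k_n}(t)\subset\mathcal A(t)$.

For the lower bound, fix $t'>t$ and let $\varepsilon=t'/n$. For $z\in[0,1]^p$ define $P_z$ as follows. With probability $1-\varepsilon$, $W$ is uniform on $[0,1]^p$. With probability $\varepsilon$, it is uniform on the cube $z+[0,\varepsilon]^p$ modulo one, and we then call it *clustered*. The marginals are continuous, and the components are independent given the type of the observation.

Let $\mu_l$ be the mean of $\varphi(U^{(l)})$ for a clustered observation. For the other type the mean is $-\varepsilon\mu_l/(1-\varepsilon)$. Hence, for $|S|=k$,
$$\mathcal V^2(S)=\Big\|\mathbb E\bigotimes_{l\in S}\varphi(U^{(l)})\Big\|^2=\varepsilon^2\Big\{1-\Big(\frac{-\varepsilon}{1-\varepsilon}\Big)^{k-1}\Big\}^2\prod_{l\in S}\|\mu_l\|^2.\tag{A22}$$
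For a clustered observation, $U^{(l)}$ lies in a fixed arc of length at most $2\varepsilon$. So $\|\mu_l\|^2\ge1-12\varepsilon$. Since $k_n=o(n)$, every $P_z$ belongs to $\mathcal A_{k_n}(t)$ for large $n$.

Draw $z$ uniformly from $[0,1]^p$. Given that at most one observation is clustered, the sample has exactly the law of $n$ independent uniform points of $[0,1]^p$, which is a null distribution. This event has probability
$$\pi_n=(1-\varepsilon)^n+n\varepsilon(1-\varepsilon)^{n-1}\to(1+t')e^{-t'}.$$
A test of size $\alpha$ therefore has worst case type II error at least $(1-\alpha)\pi_n$, and risk at least $\pi_n$. Let $t'\downarrow t$.

Finally let $p/n\to0$. We use a random sign prior, as in Cai and Ma (2013). For $\zeta\in\{-1,1\}^p$ consider the copula density
$$f_\zeta(u)=\frac12\sum_{\xi=\pm1}\prod_l\{1+a\xi\zeta_l\cos(2\pi u_l)\},\qquad a^2=\frac{2\pi^2t}{3n}.$$
By (2), it has $M_2=9a^4/(4\pi^4)=t^2/n^2$. Moreover
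$$\int f_\zeta f_{\zeta'}\le\cosh(a^2\langle\zeta,\zeta'\rangle/2)\le\exp(a^4\langle\zeta,\zeta'\rangle^2/8).$$
Under the uniform prior on $\zeta$, the null second moment of the likelihood ratio is at most
$$\mathbb E\exp(na^4\langle\zeta,\zeta'\rangle^2/8)\le(1-npa^4/4)^{-1/2}\to1 .$$
So the risk tends to one. ∎

### A.8 Proofs for Section 4

*Proof of Theorem 4.1.* Let $p/n^2\to\infty$. Under $H_0'$ we have $M_2=0$, so Lemma A.1 gives $\mathbb E\|\hat A\|_F^2\le Cn^2/p$. The size of the pairwise test is therefore at most $Cn/\sqrt p\to0$.

When the test accepts, $T_n\le(n/\sqrt p)^{1/2}$ for large $n$. Theorem 3.2(i) then bounds its type II error. The matching lower bound follows from $\mathcal R_n'\ge\mathcal R_n$ and Theorem 3.3.

If $p\le cn^2/t^2$, the example in Proposition 2.1 belongs to both $H_0'$ and $\mathcal A_3(t)$, so the risk is one. If $p/n^2$ does not tend to infinity, this happens along a subsequence for some $t>0$. ∎

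*Proof of Theorem 4.2.* In this proof, replace $\varphi(U^{(l)})$ by $\varphi_l=\mathbf 1\{W^{(l)}\le\cdot\}-F_l\in L^2[0,1]$, and redefine $v,R,\rho$ and $\Sigma$ accordingly. Then
$$\|\varphi_l\|\le1,\qquad|W^{(l)}-W'^{(l)}|=\|\varphi_l-\varphi_l'\|^2,\qquad-D_l=2\langle\varphi_l,\varphi_l'\rangle .$$
By (A6), $\widetilde M_k\le2^k(\rho+C_k/p)$. Taking $C$ large, we may therefore assume that $\rho\ge L(n^{-2}+p^{-1})$, where $L\ge1$ is as large as we wish.

By Lemma 2.1 of Yao, Zhang and Shao (2018), $dCov_n^2$ is the U-statistic with kernel $x_{12}y_{12}+x_{12}y_{34}-2x_{12}y_{13}$, where $x_{ij}$ and $y_{ij}$ are the distances in the two variables. This kernel has the same symmetrization as
$$\tfrac14(x_{12}-x_{13}-x_{24}+x_{34})(y_{12}-y_{13}-y_{24}+y_{34}).$$
With $v_i=v(W_i)$, it follows that $V_n=p^{-2}\sum_{l,m}dCov_n^2(W^{(l)},W^{(m)})$ is the U-statistic with kernel
$$h=\langle v_1-v_4,\,v_2-v_3\rangle^2\in[0,1].$$
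The same representation gives $0\le dCov_n^2(W^{(l)})\le1$, so $\hat S\le p$.

We have $\mathbb Eh=4\rho$. Since $\|\Sigma\|_{op}\le\sqrt\rho$,
$$\mathbb E[h\mid W_i]=2\langle\Sigma v_i,v_i\rangle+2\rho\le4\sqrt\rho .$$
By (A3), $\operatorname{var}V_n\le C(\rho^{3/2}/n+\rho/n^2)\le C\rho^2/\sqrt L$. So $V_n\ge2\rho$ with probability at least $1-C/\sqrt L$. On that event
$$\sum_{l<m}dCov_n^2(W^{(l)},W^{(m)})\ge p^2\rho-p/2\ge(L-\tfrac12)p,$$
and (3) holds for large $L$.

For the converse, mix the uniform law on $[0,1]^p$ with a point mass of weight $\varepsilon\le1/4$ at the origin. The calculation in (A22), now with $\|\mu_l\|^2=(1-\varepsilon)^2/3$, gives $\widetilde M_k\ge c\varepsilon^2$, where $c$ depends only on $k$. The law of the sample is within total variation distance $n\varepsilon$ of a null law. Take $\varepsilon^2=r_n/c$. ∎

## References

Alon, N., Andoni, A., Kaufman, T., Matulef, K., Rubinfeld, R. and Xie, N. (2007). Testing $k$-wise and almost $k$-wise independence. *Proc. 39th ACM Symposium on Theory of Computing*.

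Arnese, M. and Lacker, D. (2026). Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460.

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.

Böttcher, B. (2020). Dependence and dependence structures: estimation and visualization using the unifying concept of distance multivariance. arXiv:1712.06532.

Böttcher, B., Keller-Ressel, M. and Schilling, R. L. (2019). Distance multivariance: new dependence measures for random vectors. *Ann. Statist.* 47.

Bücher, A. and Pakzad, C. (2024). Testing for independence in high dimensions based on empirical copulas. *Ann. Statist.* 52.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

Camarri, M. and Pitman, J. (2000). Limit distributions and random trees derived from the birthday problem with unequal probabilities. *Electron. J. Probab.* 5.

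Chakraborty, S. and Zhang, X. (2019). Distance metrics for measuring joint dependence with application to causal inference. *J. Amer. Statist. Assoc.* 114.

Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *Ann. Statist.* 48.

Han, F., Chen, S. and Liu, H. (2017). Distribution-free tests of independence in high dimensions. *Biometrika* 104.

Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. *Ann. Statist.* 46.

Leung, D. and Shao, Q.-M. (2019). Asymptotic power of Rao's score test for independence in high dimensions. *Bernoulli* 25.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* 41.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. arXiv:1806.03569.

Pfister, N., Bühlmann, P., Schölkopf, B. and Peters, J. (2018). Kernel-based tests for joint independence. *J. R. Statist. Soc. B* 80.

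Rothman, E. D. (1971). Tests of coordinate independence for a bivariate sample on a torus. *Ann. Math. Statist.* 42.

Schott, J. R. (2005). Testing for complete independence in high dimensions. *Biometrika* 92.

Sun, Y. (1998). The almost equivalence of pairwise and mutual independence and the duality with exchangeability. *Probab. Theory Related Fields* 112.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35.

Tao, T. (2023). A Maclaurin type inequality. arXiv:2310.05328.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Watson, G. S. (1961). Goodness-of-fit tests on a circle. *Biometrika* 48.

Yao, S., Zhang, X. and Shao, X. (2018). Testing mutual independence in high dimension via distance covariance. *J. R. Statist. Soc. B* 80. arXiv:1609.09380.

Zhao, P., Wang, H. and Feng, L. (2026). Rank-based tests for mutual independence of high-dimensional random vectors via $L_q$ norm. arXiv:2605.25380.
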